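# Cross-chain Swaps with Absent Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party that joins a cross-chain swap may never show up. In the swap systems of Chan, Chrobak and Lesani, where parties have preferences over partial swaps, the others may still want to trade. However, a protocol that offers them a fallback invites coalitions to fake absences. This paper asks which swap systems have a *resilient* protocol: one that is safe and live, and is a strong Nash equilibrium whichever parties are absent from the start. It characterizes these systems, assuming synchronous hashed time-locks, a reliable announcement service, and private settlement within coalitions. It then shows that recognizing them is NEXP-complete, whereas without absences the problem is $\Sigma_2^P$-complete. Hardness holds even if, apart from one trade involving everybody, each party wants just one trade from a strictly ranked list, two of the trades have three parties, and the rest have two. Further, it gives a family of systems that have resilient protocols, but for which deterministically computing the outcome of any such protocols takes exponential time.

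## I. Introduction

A multi-party swap is arranged before it is executed, and by the time it starts some parties may be offline. Cross-chain swap protocols normally respond by returning all escrowed assets.

In Herlihy's model [1] this is the right response. There, the swap is a strongly connected digraph, and a party gives up an asset only in return for all of its incoming assets. A single absence therefore rules out every acceptable transfer.

Chan, Chrobak and Lesani [2] generalized this model to *swap systems*, in which each party has its own partial order on outcomes. They characterized the systems with an *atomic* protocol, one that is live, safe and a strong Nash equilibrium, and proved that recognizing them is $\Sigma_2^P$-complete. Their protocol fixes one subgraph in advance and runs Herlihy's protocol on it.

With preferences, calling off the swap is no longer harmless. Suppose that Ada, Ben and Cleo arrange a three-way trade, and that Ada and Ben would settle for trading with each other. If Cleo is absent and the protocol moves nothing, Ada and Ben have a reason to abandon it. So the protocol needs a fallback for every set of parties that may attend. These fallbacks cannot be chosen independently, because a coalition can tell some members to stay away, obtain the fallback for the smaller set, and then trade with those members privately.

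This paper asks when a swap system has an atomic protocol that remains a strong Nash equilibrium whoever is absent from the start. We call such a protocol *resilient*. Our results appear in the following order.

- Section II defines resilience and states the assumptions about protocols.
- Section III characterizes the swap systems with resilient protocols. A roll call followed by one run of Herlihy's protocol is as powerful as any protocol.
- Section IV studies *list systems*, in which parties rank cyclic trades. For them, resilience is equivalent to the existence of a *consistent* stable rule, in the sense of matching theory.
- Section V proves that deciding resilience is NEXP-complete, even for list systems with two three-party trades and otherwise only two-party trades. With a fixed bound on the number of absent parties, the problem stays in $\Sigma_2^P$.
- Section VI shows that, for one family of systems, computing what a resilient protocol does requires exponential deterministic time.

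For protocol designers, the difference from [2] is twofold. First, the decision problem is now outside P, and even outside NP, with no complexity assumption. Second, in [2] the hard computation is done once, and it yields a subgraph on which the swap runs efficiently. For resilient protocols no such short summary exists in general, unless $\mathsf{EXP}\subseteq\mathsf{P/poly}$.

## II. Swap Systems with Absent Parties

**Swap Systems.** We recall the model of [2]. A swap system $\mathcal S$ has a weakly connected digraph $\mathcal D=(V,A)$ with $n=|V|$, in which every vertex has incoming and outgoing arcs. Vertices are parties. An arc $(u,v)$ is an asset of $u$, and it is *triggered* if it ends up with $v$. We then say that $u$ *pays* it and $v$ *receives* it.

An *outcome* $\langle\omega^{in}\mid\omega^{out}\rangle$ of $v$ lists the arcs that $v$ receives and pays, usually by naming their other endpoints. The outcome $\mathrm{Deal}_v$ contains all arcs of $v$, and $\mathrm{NoDeal}_v$ contains none. We say that $\omega'$ *covers* $\omega$ if it receives a superset and pays a subset of the arcs in $\omega$. Each party has a partial order $\preceq$ on its outcomes such that:

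- **(p.1)** $\mathrm{NoDeal}_v\prec\mathrm{Deal}_v$.
- **(p.2)** If $\omega'$ covers $\omega$, then $\omega\preceq\omega'$.

The order is specified by *generators*, which are pairs that produce it together with (p.1), (p.2) and transitivity. An outcome $\omega\succeq\mathrm{NoDeal}_v$ is *acceptable*.

For $U\subseteq V$, let $A[U]$ be the set of arcs with both ends in $U$. For $B\subseteq A$, let $B(v)$ be the outcome of $v$ when exactly $B$ is triggered. We write $B\succ_C B'$ if $B(v)\succeq B'(v)$ for all $v\in C$, strictly for at least one $v\in C$.

**Protocols.** Cryptography is treated as ideal, and local computation is not bounded. A party is *silent* in a run if it takes no step. The protocol is not told who is silent. We use three conventions.

- **(m.1)** If the parties in $U$ follow a protocol $\mathbb P$ and the others are silent, the set of triggered arcs depends only on $U$. We denote it $\mathbb P[U]$.
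- **(m.2)** An arc is triggered only if its sender releases the asset and its recipient takes it.
- **(m.3)** A coalition $C$ can settle the arcs of $A[C]$ privately. At the end of a run, too late for others to react, each of these assets can be handed over or handed back.

Our hardness results do not use handing back.

We use Herlihy's protocol $\mathbb H$ as presented in [2]. It is synchronous and is built from hashed time-lock contracts. It begins with each party sending a hashed secret to a service, which reliably announces the hashes to everybody. On a strongly connected digraph it has two properties ([1]; see also [2, Lemma 2]).

- **(h.1)** If all parties follow $\mathbb H$, all contracts are triggered.
- **(h.2)** If $v$ follows $\mathbb H$ and one of its outgoing contracts is triggered, then all of its incoming contracts are triggered.

**Resilience.** A protocol $\mathbb P$ is *live* if $\mathbb P[V](v)\succeq\mathrm{Deal}_v$ for all $v$. It is *safe* if every party that follows it gets an acceptable outcome, whatever the others do.

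We call $\mathbb P$ *$f$-resilient* if it is live and safe, and the following holds for all $C\subseteq U\subseteq V$ with $|V\setminus U|\le f$:

> No run in which $V\setminus U$ is silent and $U\setminus C$ follows $\mathbb P$ triggers a set $T$ with $T\succ_C\mathbb P[U]$.

Thus $0$-resilient means atomic. We say *resilient* for $n$-resilient. Taking $C=U$ shows that the attending parties must get a Pareto-optimal swap, so no separate fallback requirement is needed.

*Example 1.* The first example of [2] is the complete digraph on $u,v,w$, with generators

$$\mathrm{Deal}_u\prec\langle v\mid v\rangle\prec\langle v\mid w\rangle,\qquad \mathrm{Deal}_v\prec\langle u\mid u\rangle\prec\langle w\mid u\rangle,\qquad \mathrm{Deal}_w\prec\langle u\mid v\rangle .$$

Running $\mathbb H$ on the cycle $u\to w\to v\to u$ is atomic. It is not $1$-resilient: without $w$ it triggers nothing, and $u$ and $v$ gain by swapping privately.

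## III. A Characterization of Swap Systems with Resilient Protocols

An *$f$-plan* assigns an arc set $G_U\subseteq A[U]$ to each $U$ with $|V\setminus U|\le f$. Suppose that $C\subseteq U$, that $U\setminus C\subseteq W\subseteq U$, and that $G_W$ is defined. A *splice* for $(U,W,C)$ is a set $B\subseteq A[U]$ with

$$B\setminus A[C]=G_W\setminus A[C].$$

It describes a run in which the coalition $C$ hides its members in $U\setminus W$, deals with outsiders according to $G_W$, and settles its internal arcs as it likes.

**Theorem 1.** *In the model of Section II, a swap system has an $f$-resilient protocol if and only if it has an $f$-plan with the following properties.*

- **(r.1)** *$G_V(v)\succeq\mathrm{Deal}_v$ for all $v$, and every outcome $G_U(v)$ is acceptable.*
- **(r.2)** *There are no $C\subseteq U$ and $B\subseteq A[C]$ with $B\succ_C G_U$.*
- **(r.3)** *No splice $B$ for any $(U,W,C)$ satisfies $B\succ_C G_U$.*

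*Proof.* $(\Rightarrow)$ Let $\mathbb P$ be $f$-resilient and put $G_U=\mathbb P[U]$. By (m.2), $G_U\subseteq A[U]$. Liveness and safety give (r.1). A coalition can ignore $\mathbb P$ and privately trigger any $B\subseteq A[C]$, which gives (r.2).

For (r.3), let $B$ be a splice for $(U,W,C)$. The members of $C$ outside $W$ stay silent, and those in $W$ follow $\mathbb P$. This run triggers $G_W$, and by (m.3) the coalition can turn the result into $B$. So $B\succ_C G_U$ is impossible.

$(\Leftarrow)$ Given the plan, we use the following protocol.

1. At a fixed deadline, the service announces the set $W$ of parties whose hashed secrets it has received.
2. If $|V\setminus W|>f$ or $|W|\le 1$, everybody stops.
3. Otherwise the parties in $W$ run $\mathbb H$ on the *complete* digraph on $W$. The contract on $(u,v)$ holds the asset $(u,v)$ if this arc is in $G_W$, and is empty otherwise.

By (h.1), $\mathbb P[U]=G_U$ whenever $G_U$ is defined, so the protocol is live. By (h.2), a conforming party $v$ either pays nothing or gets an outcome that covers $G_W(v)$. So the protocol is safe.

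Now consider a run in which $V\setminus U$ is silent and $U\setminus C$ conforms. Then $U\setminus C\subseteq W\subseteq U$. Suppose that the triggered set $T$ satisfies $T\succ_C G_U$.

Assume first that no outgoing contract of a conforming party is triggered. Then the members of $C$ receive arcs only from each other. For $B=T\cap A[C]$, the outcome $B(v)$ covers $T(v)$ for each $v\in C$. Hence $B\succ_C G_U$, contradicting (r.2).

Assume next that an outgoing contract of a conforming party $u$ is triggered. By (h.2), the contract $(u',u)$ is triggered for every other conforming party $u'$. Applying (h.2) to each $u'$, we find that all incoming contracts of all conforming parties are triggered. Thus $T$ contains every arc of $G_W$ that leaves $C$. Also, every arc of $T$ that enters $C$ is in $G_W$. Therefore the splice

$$B=(T\cap A[C])\cup(G_W\setminus A[C])$$

gives each $v\in C$ an outcome that covers $T(v)$. Hence $B\succ_C G_U$, contradicting (r.3). ∎

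*Comment.* Conditions (r.1) and (r.2) are the analogue of the characterization in [2], applied to each $U$ separately. Condition (r.3) is what ties different sets together. The empty contracts prevent a coalition from completing one part of $G_W$ while aborting another.

## IV. List Systems and Consistency

**List Markets.** A *list market* $\mathcal L$ has a set $N$ of parties and a family of pairwise arc-disjoint directed cycles on $N$, called *trades*. Each party strictly ranks the trades that contain it, and prefers all of them to being idle.

A *packing* in $U\subseteq N$ is a set of vertex-disjoint trades inside $U$. We identify it with its arc set. A trade inside $U$ *blocks* a packing $M$ if each of its members strictly prefers it to what it has in $M$. A packing with no blocking trade is *stable* in $U$.

A set $X\subseteq U$ is *closed* under $M$ if every trade of $M$ that meets $X$ lies inside $X$. We then write $M|X$ for the set of these trades. If $M$ is stable in $U$, then $M|X$ is stable in $X$.

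A *stable rule* $\varphi$ selects a stable packing $\varphi(U)$ in each $U\subseteq N$. It is *consistent* if

$$\varphi(X)=\varphi(U)|X\quad\text{whenever } X\subseteq U \text{ is closed under }\varphi(U).$$

**List Systems.** The *list system* $\mathcal S(\mathcal L)$ has parties $V=N\cup\{b\}$, where $b$ is new. Its arcs are those of the trades, together with the *star* of all arcs $(b,v)$ and $(v,b)$ for $v\in N$. The party $b$ is modeled on the core vertex in the reductions of [2]. A party $v$ whose trades are $K_1,\dots,K_r$, from best to worst, has generators

$$\mathrm{Deal}_v\prec K_r(v)\prec\dots\prec K_1(v)\prec\langle b\mid b\rangle .$$

Parties in no trade, including $b$, have no generators. Informally, everybody's first choice is the star, but $b$ accepts it only if everybody attends.

Call $\mathrm{NoDeal}_v$, $\mathrm{Deal}_v$ and the outcomes in this chain *named*. No named outcome covers another, so the generated relation is a partial order. An outcome is acceptable exactly when it covers a named outcome. It is at least as good as the best named outcome exactly when it covers that outcome.

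**Lemma 1.** *Let $U\ne V$, and let $B\subseteq A[U]$ be acceptable to all parties. Then $B$ is a packing in $U\setminus\{b\}$.*

*Proof.* Party $b$ does not receive all its incoming arcs, so it pays nothing. Hence no other party $v$ has an outcome covering $\mathrm{Deal}_v$ or $\langle b\mid b\rangle$. So a party that pays anything pays exactly one arc, which belongs to some trade $K$, and it receives the preceding arc of $K$. Since trades are arc-disjoint, walking backwards shows that all of $K$ is in $B$. These trades are vertex-disjoint because nobody pays two arcs. ∎

**Theorem 2.** *The system $\mathcal S(\mathcal L)$ has a resilient protocol if and only if $\mathcal L$ has a consistent stable rule.*

*Proof.* $(\Rightarrow)$ Take an $n$-plan satisfying (r.1)–(r.3). For $U\subseteq N$, the set $G_U$ is a packing by Lemma 1, and it is stable by (r.2). We show that $\varphi(U)=G_U$ is consistent.

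Let $X$ be closed under $G_U$, and suppose that $G_X\ne G_U|X$. We claim that some $v\in X$ strictly prefers $G_X$ to $G_U$. If a trade of $G_U|X$ is missing from $G_X$, then one of its members does, because this trade does not block $G_X$. Otherwise $G_X$ has an extra trade, whose members are idle in $G_U$.

Let $C=(U\setminus X)\cup\{v\}$. The set $B=G_X\cup\big(G_U|(U\setminus X)\big)$ is a splice for $(U,X,C)$, and $B\succ_C G_U$. This contradicts (r.3).

$(\Leftarrow)$ Let $G_V$ be the star, and let $G_U=\varphi(U\setminus\{b\})$ for $U\neq V$. Condition (r.1) is immediate. Suppose that $B\succ_C G_U$, where $B$ is as in (r.2) or is a splice for $(U,W,C)$.

*Case 1: $U=V$.* Each $v\in C\setminus\{b\}$ must receive $(b,v)$ and pay at most $(v,b)$. If $b\in C$, it must receive all its incoming arcs. So $B$ agrees with $G_V$ on $A[C]$. For a splice with $W=V$, this gives $B=G_V$. Otherwise all arcs of $B$ at $b$ lie in $A[C]$. This forces first $b\in C$ and then $C=V$, so again $B=G_V$. Either way nobody gains, a contradiction.

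*Case 2: $U\ne V$.* The set $B$ is acceptable to all parties, so it is a packing by Lemma 1. Every trade of $B$ inside $C$ belongs to $G_U$, since otherwise it would block $G_U$. If $B\subseteq A[C]$, it follows that nobody gains. This proves (r.2).

If $B$ is a splice, each of its trades with a member outside $C$ belongs to $G_W$. So every trade of $B$ is in $G_U$ or in $G_W$. Let

$$X=\{v\in U: B(v)\ne G_U(v)\}.$$

Every $v\in X$ lies in $W$ and has $B(v)=G_W(v)$. For $v\notin C$, this is the definition of a splice. For $v\in C$, we have $B(v)\succ G_U(v)$, so $v$ is in a trade of $B$ that is not in $G_U$, and this trade is in $G_W$.

A trade of $G_U$ that meets $X$ is not in $B$, so it lies inside $X$. A trade of $G_W$ that meets $X$ is in $B$ but not in $G_U$, so it also lies inside $X$. Thus $X$ is closed under both packings, and consistency gives $G_U|X=\varphi(X)=G_W|X$. Then $B(v)=G_U(v)$ for all $v\in X$. So $X$ is empty and nobody gains. This proves (r.3). ∎

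Consistency was used only for (r.3) in Case 2. In particular, every list system has an atomic protocol, and every stable rule yields a plan satisfying (r.1) and (r.2).

*Example 2.* Parties $1,2,3,4$ form a ring of two-party trades, and each prefers its successor to its predecessor. Party $z_1$ can trade only with $1$, and $z_2$ only with $2$. Parties $1$ and $2$ rank these trades between their two ring trades.

The market is bipartite, so every set of parties has a stable packing [3]. The ring alone has two, $\{12,34\}$ and $\{23,41\}$. With $z_1$ added, the only stable packing is the first. With $z_2$ added instead, it is the second. So no stable rule is consistent. Whichever packing a protocol uses for the ring, one of $z_1,z_2$ can help a ring member by staying away, at no cost to itself.

## V. NEXP-Completeness

Let $\mathsf{SwapResilient}$ be the problem of deciding whether a swap system, given by its digraph and generators, has a resilient protocol.

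**Theorem 3.** *$\mathsf{SwapResilient}$ is NEXP-complete. It remains so for list systems in which two trades have three parties and all other trades have two. For every fixed $f$, deciding whether a swap system has an $f$-resilient protocol is in $\Sigma_2^P$.*

The idea is as follows. A small market can contain exponentially many rings like the one in Example 2, and a rule must choose one of two packings for each. Our rings consist of two paths between a pair of hubs, so each choice declares one path the winner over the other. Consistency forces these choices to be transitive whenever three paths attend together. We first show that such transitivity constraints are NEXP-hard to satisfy, and then build the market.

**The Orientation Problem.** An instance of $\mathsf{Orientation}$ has three parts.

- A set of *tokens*, partitioned into *types*. Each type has a *level*: upper, middle or lower. There are two middle types, consisting of the single tokens $e_1$ and $e_2$. Every other type is partitioned into a sequence of *layers*, whose number is positive and even.
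- A *conflict graph* on the tokens. It contains all pairs from the same layer, and all pairs from different types of the same level.
- A set of *priorities* $\sigma\to\tau$, where $\sigma$ and $\tau$ are types of different levels.

An *item* of an upper or lower type is a conflict-free set with one token from each layer of that type. The middle items are $\{e_1\}$ and $\{e_2\}$. Two distinct items are *compatible* if their union is conflict-free. Compatible items have different levels.

An *orientation* specifies, for each compatible pair, which item *beats* the other. The question is whether there is a *valid* orientation, meaning one with these two properties:

- **(o.1)** If $\sigma\to\tau$, each item of type $\sigma$ beats each compatible item of type $\tau$.
- **(o.2)** Among any three pairwise compatible items, one beats the other two.

**Lemma 2.** *$\mathsf{Orientation}$ is NEXP-hard.*

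*Proof.* We reduce from Succinct 3SAT, which is NEXP-complete [4], [5, Ch. 20]. Its input is a circuit that maps the index of a clause to the three literals of that clause. The question is whether the formula so described is satisfiable.

*Step 1: a normal form.* Name all literals, and two constants $\bot$ and $\top$, by $k$-bit strings. We seek $g:\{0,1\}^k\to\{0,1\}$ with $g(\bot)=0$ and $g(\top)=1$, subject to constraints of two kinds:

$$\mathrm{OR}(x,y,z):\ g(x)\le g(y)\vee g(z),\qquad \mathrm{AND}(x,y,z):\ g(x)\ge g(y)\wedge g(z).$$

For each variable $\lambda$ we impose $\mathrm{OR}(\top,\lambda,\bar\lambda)$ and $\mathrm{AND}(\bot,\lambda,\bar\lambda)$. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ we impose $\mathrm{OR}(\bar\lambda_1,\lambda_2,\lambda_3)$. Restricted to the literals, the solutions $g$ are exactly the satisfying assignments.

In polynomial time we can build circuits $\Gamma_\vee$ and $\Gamma_\wedge$ such that a constraint on $(x,y,z)$ is imposed exactly when the corresponding circuit accepts $(x,y,z,j)$ for some index $j$.

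*Step 2: orientations as vectors.* Let $I$ be an upper or lower item. If $I$ is compatible with $\{e_i\}$, set $I_i=1$ when $I$ beats $\{e_i\}$, and $I_i=0$ otherwise. This gives $I$ a vector of two bits, some of which may be undefined. A priority between the type of $I$ and $e_i$ *pins* coordinate $i$ to a constant.

Three pairwise compatible items are an upper item $I$, a lower item $J$, and some $\{e_i\}$. They violate (o.2) exactly when the winner of $I$ and $J$ has $i$-th bit $0$ and the loser has $i$-th bit $1$. So (o.2) says that the winner's vector is at least the loser's in every coordinate defined for both.

In our instance each pair of types has at most one priority. A choice of vectors therefore comes from a valid orientation exactly when it respects the pins and every compatible upper–lower pair has comparable vectors, in the direction given by the priority if there is one. Below, $\le$ denotes a comparison directed by a priority, and $\sim$ denotes comparability with no priority.

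*Step 3: the types.* There are five upper types, named by the patterns

$$(*,*),\quad(0,*),\quad(1,*),\quad(*,0),\quad(*,1).$$

Type $\pi$ has one item $\pi[x]$ for each $x\in\{0,1\}^k$. Both coordinates are defined, and those shown as constants are pinned.

The lower types follow. A lower item $J$ is compatible with exactly the upper items mentioned in its requirements. Both its coordinates are defined unless stated otherwise.

- *Two diagonal types*, each with one item, pinned to $(0,1)$ and $(1,0)$ respectively. Both require $J\sim(*,*)[x]$ for all $x$.
- *Two constant types*, each with one item. The first is pinned to $(0,0)$ and requires $(*,*)[\bot]\le J$. The second is pinned to $(1,1)$ and requires $J\le(*,*)[\top]$.
- *Two copy types for each $\pi\ne(*,*)$*, each with one item for every $x$. Only the starred coordinate of $\pi$ is defined. The first requires $(*,*)[x]\le J\le\pi[x]$, and the second requires $\pi[x]\le J\le(*,*)[x]$.
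- *The OR type*, with one item for each input $(x,y,z,j)$ accepted by $\Gamma_\vee$. It requires $(0,*)[x]\le J\le(*,1)[y]$ and $J\sim(1,*)[z]$.
- *The AND type*, with one item for each input $(x,y,z,j)$ accepted by $\Gamma_\wedge$. It requires $(*,0)[y]\le J\le(1,*)[x]$ and $J\sim(0,*)[z]$.

The diagonal types say that $(*,*)[x]$ has vector $(g(x),g(x))$ for some function $g$. The constant types say that $g(\bot)=0$ and $g(\top)=1$. The copy types can be satisfied exactly when the starred coordinate of every $\pi[x]$ equals $g(x)$.

An OR item then needs a vector $J$ with

$$(0,g(x))\le J\le(g(y),1)\qquad\text{and}\qquad J\sim(1,g(z)).$$

We can take $J=(0,0)$ if $g(x)=0$, $J=(1,1)$ if $g(y)=1$, and $J=(0,1)$ if $g(z)=1$. In the remaining case $J$ must be $(0,1)$, which is incomparable with $(1,0)$. So a suitable $J$ exists exactly when $\mathrm{OR}(x,y,z)$ holds.

An AND item needs

$$(g(y),0)\le J\le(1,g(x))\qquad\text{and}\qquad J\sim(0,g(z)).$$

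We can take $J=(1,1)$ if $g(x)=1$, $J=(0,0)$ if $g(y)=0$, and $J=(1,0)$ if $g(z)=0$. In the remaining case $J$ must be $(1,0)$, which is incomparable with $(0,1)$. So a suitable $J$ exists exactly when $\mathrm{AND}(x,y,z)$ holds.

Distinct lower items are never compatible, so their vectors can be chosen independently. Hence every solution $g$ yields a valid orientation. Conversely, every valid orientation yields the solution given by

$$g(x)=1\iff (*,*)[x]\text{ beats }\{e_1\}.\tag{1}$$

*Step 4: the tokens.* It remains to realize these items with polynomially many tokens.

A type indexed by strings has one layer for each bit, with a token for each value of that bit. The OR and AND types also have one layer for each gate of their circuit, with a token for each assignment to the gate's at most two inputs. Such a token gives values to the input and output wires of its gate. Two tokens of the type conflict if they give some wire different values, and tokens that make the circuit reject are omitted. The items are then exactly the accepting computations. A type with one item has one-token layers. Extra one-token layers make every number of layers even.

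To require that a string in a lower item equals the index of an upper item, we put conflicts between tokens that disagree on corresponding bits. The tokens of a constant type conflict with those tokens of $(*,*)$ that disagree with $\bot$ or $\top$, respectively. To make two types entirely incompatible, we put conflicts between all their tokens. Finally, we add the conflicts required by the definition of $\mathsf{Orientation}$. ∎

**The Market.** Given an instance of $\mathsf{Orientation}$, we build a list market $\mathcal L$. Its parties are the tokens, two *hubs* $p$ and $q$, and a *referee* $r_{\sigma\tau}$ for each priority $\sigma\to\tau$. We extend the conflict graph so that $r_{\sigma\tau}$ conflicts with all other referees and with all tokens outside the types $\sigma$ and $\tau$. The hubs have no conflicts.

There are four kinds of trades. Only the chords have three parties.

- A *conflict trade* joins each conflicting pair.
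- A *link* joins each non-conflicting pair in consecutive layers of a type. For an upper type, $p$ counts as an extra layer before the first, and $q$ as an extra layer after the last. For a lower type, $q$ comes before the first and $p$ after the last. A link is *forward* for its earlier end and *backward* for its later end.
- The two *chords* are the cycles $p\to q\to e_1\to p$ and $q\to p\to e_2\to q$.
- A *referee trade* joins each referee to one hub, specified below.

These cycles are pairwise arc-disjoint.

Fix one linear order on all conflict trades. Every party ranks its conflict trades first, in this order. Then come its forward links, then its chords, then its backward links. Thus $p$ ranks the levels as upper, middle, lower, and $q$ ranks them in reverse.

Referee $r_{\sigma\tau}$ trades with the hub that ranks the level of $\sigma$ above the level of $\tau$. This hub places the trade below all trades of $\sigma$'s level and above those of its next level. The referee ranks it last. Remaining ties are broken arbitrarily.

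**Lemma 3.** *The market $\mathcal L$ has a consistent stable rule if and only if the instance has a valid orientation.*

*Proof.* An upper item $I$ determines a path $p,t_1,\dots,t_{2s},q$ of links. Define

$$\mathrm{on}(I)=\{pt_1,\ t_2t_3,\ \dots,\ t_{2s}q\},\qquad \mathrm{off}(I)=\{t_1t_2,\ \dots,\ t_{2s-1}t_{2s}\}.$$

For a lower item, exchange $p$ and $q$. For a middle item, $\mathrm{on}(I)$ consists of its chord and $\mathrm{off}(I)$ is empty.

We first study conflict-free sets $U$ of parties. Such a set meets at most one type of each level. It has at most one token from each layer, and at most one referee. If $e_i\in U$, then $e_i$ has no trade in $U$ other than its chord and is always willing to join it. So we may treat the chord as an edge $pq$.

The trades inside $U$ then form a graph, and stable packings are the stable matchings of this graph. It is a subgraph of three internally disjoint $p$–$q$ paths of odd length, together with at most one pendant edge to a referee. In particular, it is bipartite, and each of its cycles consists of the paths of two items contained in $U$.

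*Claim 1: Let $M\neq M'$ be stable in a conflict-free set $U$. Then they match the same vertices of the graph, and there are compatible items $I,J\subseteq U$ with $\mathrm{on}(I)\subseteq M$ and $\mathrm{on}(J)\subseteq M'$.*

We use the standard alternating-path argument. Suppose that a component of $M\triangle M'$ is a path $v_0v_1\dots v_l$. The vertex $v_0$ prefers $v_0v_1$ to being idle. This edge does not block the matching that omits it, so $v_1$ has a next edge on the path and prefers it. Repeating the argument gives $v_l$ a next edge, which is impossible.

So every component is a cycle, formed by two items $I$ and $J$. The two perfect matchings of this cycle are $\mathrm{on}(I)\cup\mathrm{off}(J)$ and $\mathrm{on}(J)\cup\mathrm{off}(I)$. The claim follows.

*Claim 2: Let $U$ consist of both hubs and one or more pairwise compatible items. The stable packings in $U$ are exactly the packings*

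$$M_I=\mathrm{on}(I)\cup\bigcup_{J\ne I}\mathrm{off}(J),$$

*where $I$ and $J$ range over these items.*

Consider a link that is not in $M_I$. Its later end is either a token matched by its forward link, or a matched hub that ranks this link last in $U$. So the link does not block. If a chord is not in $M_I$, then one hub has its forward link, so the chord does not block either. Hence $M_I$ is stable.

By Claim 1, every stable packing is a perfect matching of the graph. A perfect matching that matches $p$ along the path of $I$ must be $M_I$. This proves the claim.

$(\Rightarrow)$ Let $\varphi$ be a consistent stable rule. For compatible items $I$ and $J$, let $I$ beat $J$ if $\varphi(I\cup J\cup\{p,q\})=M_I$. By Claim 2, this defines an orientation.

On the hubs and three pairwise compatible items, $\varphi$ selects some $M_I$. Deleting either of the other two items leaves a closed set. By consistency, $I$ beats both of them, so (o.2) holds.

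For (o.1), let $\sigma\to\tau$, and let $I$ and $J$ be compatible items of types $\sigma$ and $\tau$. The set $U=I\cup J\cup\{p,q,r_{\sigma\tau}\}$ is conflict-free. The packing $M_I$ is stable in $U$, because the referee's hub prefers its trade in $M_I$ to the referee trade. By Claim 1, every stable packing in $U$ leaves the referee idle, so by Claim 2 it is $M_I$ or $M_J$. The referee trade blocks $M_J$, and therefore $\varphi(U)=M_I$. Deleting the idle referee leaves a closed set, so $I$ beats $J$.

$(\Leftarrow)$ Fix a valid orientation. Call a stable packing $M$ in a conflict-free set $U$ *good* if there are no items $I,J\subseteq U$ such that $\mathrm{on}(I)\subseteq M$ and $J$ beats $I$.

*Claim 3: Every conflict-free set $U$ has exactly one good packing.*

Uniqueness follows from Claim 1, since one of the two items found there beats the other.

For existence, take a stable packing $M$, which exists because the graph is bipartite [3]. Suppose that it is not good. Then $\mathrm{on}(I)\subseteq M$ for an item $I$ that is beaten by another item in $U$. There are at most three items in $U$, and they are pairwise compatible. By (o.2), one of them, $J\ne I$, beats all the others.

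Let $U_0$ consist of the hubs and all items contained in $U$. The hubs are matched inside $U_0$, and no trade in $U$ joins a token of $U_0$ to a party outside $U_0$. So $U_0$ is closed under $M$, and $M|U_0=M_I$ by Claim 2. Replace $M_I$ by $M_J$ to obtain $M'$.

No trade inside $U_0$ blocks $M'$, by Claim 2. No trade disjoint from $U_0$ blocks it, because nothing has changed there. Each remaining trade joins a hub to a party outside $U_0$, and there are two possibilities.

- The party is an upper or lower token. Its level is not that of $I$ or $J$, and the hub ranks this level first or last. So the hub compares the link in the same way with its trade in $M$ and with its trade in $M'$. The link does not block $M$, and hence does not block $M'$.
- The party is $r_{\sigma\tau}$. Since $U$ is conflict-free, the types of $I$ and $J$ are $\sigma$ and $\tau$ in some order. By (o.1), $J$ has type $\sigma$. So the hub prefers its trade in $M'$.

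Thus $M'$ is stable. It is good because no item in $U$ beats $J$. This proves the claim.

We now define $\varphi(U)$ for an arbitrary set $U$. Scan the conflict trades inside $U$ in the fixed order, and pick each one whose two members are still free. The set $R(U)$ of remaining parties is conflict-free. Let $\varphi(U)$ consist of the picked trades and the good packing of $R(U)$.

This packing is stable. A conflict trade that was not picked has a member in an earlier picked trade. Any other trade that meets a picked trade is ranked below it. No trade inside $R(U)$ blocks the good packing.

For consistency, let $X$ be closed under $\varphi(U)$. Every picked trade that meets $X$ lies inside $X$. By induction along the fixed order, the scan for $X$ picks exactly these trades, so $R(X)=R(U)\cap X$. The restriction of the good packing of $R(U)$ to this closed set is again stable and good. By Claim 3, it is the good packing of $R(X)$. Hence $\varphi(X)=\varphi(U)|X$. ∎

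*Proof of Theorem 3.* Hardness follows from Lemma 2, Lemma 3 and Theorem 2, since all the constructions take polynomial time.

For the upper bounds, note that two outcomes of $v$ can be compared in polynomial time. This is a reachability question on these two outcomes, $\mathrm{NoDeal}_v$, $\mathrm{Deal}_v$, and the outcomes that occur in generators. By Theorem 1, it suffices to guess a plan and check (r.1)–(r.3) for all $U$, $W$, $C$ and $B$. This takes nondeterministic exponential time.

For fixed $f$, the plan has polynomial size, and so does each tuple $(U,W,C,B)$. The condition is then an existential quantifier followed by a universal one, over a polynomial-time predicate. So the problem is in $\Sigma_2^P$. ∎

A stable rule can also be guessed and checked in exponential time. Lemmas 2 and 3 therefore give a statement that does not mention protocols.

**Corollary 1.** *Deciding whether a list market with trades of at most three parties has a consistent stable rule is NEXP-complete.*

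*Comment.* No single set of attending parties is hard to serve in our instances. The scan followed by the Gale–Shapley algorithm finds a stable packing in any $U$ in polynomial time. So (r.1) and (r.2) can always be met efficiently, and all the hardness comes from faked absences.

*Comment.* For any fixed $0<\varepsilon\le 1$, the problem is already NEXP-hard for $f=\lceil n^{\varepsilon}\rceil$. Add polynomially many parties that are in no trade, until $f$ exceeds the number of original parties. Then apply the $(\Rightarrow)$ argument of Theorem 2 only to sets that contain all the added parties.

## VI. The Cost of Running a Resilient Protocol

The protocol of Theorem 1 consults a plan of exponential size. We now show that, in the worst case, it cannot be replaced by a fast algorithm, even when a resilient protocol is known to exist.

**Theorem 4.** *There are a constant $\varepsilon>0$ and list systems $\mathcal S_1,\mathcal S_2,\dots$, each with a resilient protocol, such that $\mathcal S_m$ can be constructed in time polynomial in $m$ and the following holds. Let $n_m$ be the number of parties of $\mathcal S_m$, and let $\mathbb P_m$ be any resilient protocol for $\mathcal S_m$. Then:*

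1. *No deterministic algorithm computes $\mathbb P_m[U]$ from $(m,U)$ in time $O(2^{n_m^{\varepsilon}})$.*
2. *The maps $U\mapsto\mathbb P_m[U]$ have no circuits of size polynomial in $n_m$, unless $\mathsf{EXP}\subseteq\mathsf{P/poly}$.*

*Proof.* Fix an EXP-complete language $Q$ and a deterministic exponential-time machine for it. By the time hierarchy theorem and the completeness of $Q$, there is $\delta>0$ such that $Q$ cannot be decided in time $O(2^{m^\delta})$ on inputs of length $m$.

For each $w\in\{0,1\}^m$, take the Cook–Levin 3CNF formula describing the run on $w$, without the requirement that the run accepts. Let $\Phi_m$ be the conjunction of these formulas, on disjoint sets of variables. As in the completeness proof for Succinct 3SAT [5], a circuit describing $\Phi_m$ can be built in time polynomial in $m$. The formula $\Phi_m$ is satisfiable. For each $w$ it has an output variable $x_w$ which, in every satisfying assignment, is true exactly when $w\in Q$.

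Let $\mathcal S_m$ be the system that our reduction produces from $\Phi_m$. It has a resilient protocol, and $n_m\le m^c$ for some constant $c$ and all large $m$.

By the $(\Rightarrow)$ parts of Theorem 1, Theorem 2 and Lemma 3, any resilient $\mathbb P_m$ defines a valid orientation. Through (1), it defines a satisfying assignment of $\Phi_m$. Let

$$U_w=(*,*)[x_w]\cup\{e_1,p,q\},$$

which is computable from $w$ in polynomial time. Then $w\in Q$ exactly when $e_1$ is idle in $\mathbb P_m[U_w]$.

For $\varepsilon<\delta/c$, an algorithm as in statement 1 would decide $Q$ in time $O(2^{m^\delta})$, which is impossible. Circuits as in statement 2 would give polynomial-size circuits for $Q$, and hence for all of EXP. ∎

## VII. Related Works

Herlihy [1] introduced the digraph model of multi-party swaps and the protocol that we use as a subroutine. Our preference model is that of Chan, Chrobak and Lesani [2], whose characterization and $\Sigma_2^P$-completeness theorem settle the case $f=0$. Imoto et al. [6] study swaps with numerical asset values. Clark et al. [7] characterize the digraphs that need only standard hashed time-lock contracts. Making every transfer depend on every party, as our empty contracts do, is in the spirit of the commit protocols of Herlihy, Liskov and Shrira [8].

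The closest work in motivation is by Xue, Jin and Herlihy [9]. Their parties propose several swaps at once and state their needs as predicates, so that conforming parties can complete an acceptable set of swaps when others deviate. Our question is when such fallbacks can also be made immune to every coalition.

Equilibria that tolerate faulty players were studied by Eliaz [10] and by Abraham et al. [11]. Bei, Chen and Zhang [12] combine crashes with collusion in consensus, and they identify a faked crash as a manipulation. Our definition carries this idea to swaps, for failures at the start.

Consistency is a classical axiom for allocation rules. For matching markets, see Sasaki and Toda [13] and Ergin [14]. Kojima [15] proved that no stable matching mechanism is nonbossy, and Example 2 is a version of that obstruction. Sönmez [16] studied manipulation through matches arranged outside the mechanism. These results concern rules defined on whole domains of preferences. We fix the preferences and ask whether one given market has a consistent rule on its submarkets.

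For a single population, the existence of a core-stable outcome is NP-hard in many hedonic models [17], and $\Sigma_2^P$-complete in additive ones [18]. We know of no earlier classification of resilient swaps, or of the consistency problem in Corollary 1.

## VIII. Conclusion

We characterized the swap systems whose protocols can remain a strong Nash equilibrium when parties are absent from the start. No new kind of contract is needed, but the fallback swaps must be chosen together. When any number of parties may be absent, this raises the complexity of the existence problem from $\Sigma_2^P$-complete to NEXP-complete, and it can force the protocol to perform exponential computation.

Two questions remain open. Our reduction uses two three-party trades, and we do not know the complexity for list systems with two-party trades only. Also, if a party crashes in the middle of a run, our protocol is still safe, but we do not prove that it is still an equilibrium.

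## References

[1] M. Herlihy. Atomic cross-chain swaps. *PODC*, 2018.

[2] E. Chan, M. Chrobak, M. Lesani. Cross-chain swaps with preferences. *CSF*, 2023. arXiv:2210.11791.

[3] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[4] C. H. Papadimitriou, M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[5] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[6] S. Imoto, Y. Sudo, H. Kakugawa, T. Masuzawa. Atomic cross-chain swaps with improved space and local time complexity. arXiv:1905.09985, 2019.

[7] E. Clark, C. Georgiou, K. Poon, M. Chrobak. On HTLC-based protocols for multi-party cross-chain swaps. *ISAAC*, 2024.

[8] M. Herlihy, B. Liskov, L. Shrira. Cross-chain deals and adversarial commerce. arXiv:1905.09743, 2019.

[9] Y. Xue, D. Jin, M. Herlihy. Fault-tolerant and expressive cross-chain swaps. arXiv:2211.00208, 2022.

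[10] K. Eliaz. Fault tolerant implementation. *Review of Economic Studies* 69, 2002.

[11] I. Abraham, D. Dolev, R. Gonen, J. Halpern. Distributed computing meets game theory: robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.

[12] X. Bei, W. Chen, J. Zhang. Distributed consensus resilient to both crash failures and strategic manipulations. arXiv:1203.4324, 2012.

[13] H. Sasaki, M. Toda. Consistency and characterization of the core of two-sided matching problems. *Journal of Economic Theory* 56, 1992.

[14] H. Ergin. Efficient resource allocation on the basis of priorities. *Econometrica* 70, 2002.

[15] F. Kojima. Impossibility of stable and nonbossy matching mechanisms. *Economics Letters* 107, 2010.

[16] T. Sönmez. Can pre-arranged matches be avoided in two-sided matching markets? *Journal of Economic Theory* 86, 1999.

[17] D. Peters, E. Elkind. Simple causes of complexity in hedonic games. arXiv:1507.03474, 2015.

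[18] D. Peters. Precise complexity of the core in dichotomous and additive hedonic games. arXiv:1509.02333, 2015.
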